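# How Weak a Negative Control Outcome Can Be: Minimax Bounds for Many Instrumental Variables and an Efficient Estimator with Signed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A negative control outcome (NCO) can reveal invalid instrumental variables (IVs) if they are associated with it strongly enough. We study how strong this association must be. We use a Gaussian summary-data model with known variances, a separate NCO sample, and $K\to\infty$ independent IVs of comparable strength. A fixed fraction of the IVs are unrelated to the NCO, and every invalid IV has an expected NCO z-score of magnitude at least $\tau\sqrt{\log K}$. We prove that the minimax error for the causal effect, relative to that of one valid IV, is $K^{-\rho(\tau)+o(1)}$, where
$$\rho(\tau)=\int_0^\tau\sqrt{(1-\pi^2x^2/4)_+}\,dx .$$
The oracle exponent $1/2$ is therefore reached exactly at $\tau=2/\pi$. Averaging ratio estimates with nonnegative NCO-based weights requires $\tau\ge1$; our estimator uses weights of both signs. If, in addition, every valid IV is unrelated to the NCO, our estimator is asymptotically equivalent to the oracle estimator for $\tau>2/\pi$, and no estimator attains the oracle rate for $\tau\le0.58$.

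**Keywords**: Instrumental variable, Mendelian randomization, Minimax lower bound, Negative control outcome, Oracle efficiency, Variable selection

## 1 Introduction

IV methods estimate causal effects from observational data despite unmeasured confounding. In Mendelian randomization (MR), many genetic variants are combined into one score. Some of them may be invalid because of pleiotropy or population structure.

One group of remedies restricts the number of invalid IVs (Kang et al., 2016, Bowden et al., 2016, and Hartwig et al., 2017). Guo, 2023 gives confidence intervals that allow for selection errors under such restrictions. A second group uses an NCO, a variable that responds to the sources of invalidity. Sanderson et al., 2021 and Danieli et al., 2024 use NCOs as diagnostics. Orihara, 2021 (published as Orihara et al., 2024) removes the IVs that are associated with an NCO, and proves that the resulting estimator is as efficient as an oracle that knows the valid IVs.

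That theorem fixes the number $K$ of IVs and assumes that every invalid IV has a covariance with the NCO exceeding a fixed constant. Selection is then asymptotically perfect. In the simulations of Orihara, 2021 with $K=100$, however, some invalid IVs survive and cause bias. The case of growing $K$ is left open there.

In this paper, we determine how far the separation assumption can be weakened when $K$ grows. In a Gaussian summary-data model, we find the minimax exponent at every separation of order $\sqrt{\log K}$, and we show that selection is polynomially suboptimal. The exponent is exact when some valid IVs may also be associated with the NCO. When none may be, as in Orihara, 2021, our upper and lower exponents differ by a factor of at most $1.051$.

The closest mathematical work concerns normal means. Jin, 2008 and Cai and Jin, 2010 use oscillating Fourier weights to estimate a null proportion. Kotekal and Gao, 2024 show that a normal location with a fixed minority of shifted observations has minimax error of order $(\log K)^{-1/2}$. This describes equally strong IVs without an NCO. Wu and Yang, 2019 exploit a gap around zero through signed weights and moment matching, in order to estimate a support size. We borrow these general ideas. To our knowledge, the exponent $\rho$, the threshold $2/\pi$, and the constructions that give them are new.

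Section 2 states the model and the limit of selection. Section 3 gives the proposed estimator and the lower bounds. Section 4 compares the exponents, and Section 5 concludes. All proofs are in the appendix.

## 2 Situations where instrumental variables are selected

For $k=1,\dots,K$, we observe mutually independent z-scores for the associations of the $k$th IV with the treatment, the outcome, and the NCO:
$$T_k\sim N(g_k,1),\qquad Y_k\sim N(\beta g_k+a_k,1),\qquad M_k\sim N(d_k,1).\tag{2.1}$$
Here $\beta$ is the causal effect, and the $k$th IV is *valid* if $a_k=0$. This is the usual summary-data model of MR (Ye et al., 2021), with the NCO measured in a separate sample. The means are proportional to the square roots of the sample sizes.

Fix $p\in(0,1)$, $C_0\ge1$ and $\tau>0$. Let $g\ge1$ depend on $K$ in any way, and put
$$N=\log K,\qquad t=\tau\sqrt N .$$

**Definition 1.** The class $\Theta(\tau)$ consists of the parameters with $|\beta|\le C_0$ and $g\le|g_k|\le C_0g$ that satisfy:

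1. If $a_k\ne0$, then $|d_k|\ge t$.
2. At least $pK$ of the $d_k$ are zero.

The subclass $\Theta_0(\tau)$ also satisfies:

3. If $a_k=0$, then $d_k=0$.

Conditions 1 and 3 are the two properties of an NCO that drive the selection in Orihara, 2021. That paper derives condition 3 from a model with a single unobserved variable. We keep only the conditions themselves, and assume no relation between the sizes of $a_k$ and $d_k$. The class $\Theta(\tau)$ also permits valid IVs that affect the NCO through pathways of its own. The $a_k$ need not be bounded, and the valid IVs may be a minority.

Throughout, $K\to\infty$, and the symbols $O_p$ and $o_p$ are uniform over the class in question. We write $Z$ for a standard normal variable and $\phi$ for its density. Positive constants $c$ and $C$ do not depend on $K$ or $g$.

Let $V$ be the set of valid IVs. Our benchmark is the debiased inverse-variance weighted estimator of Ye et al., 2021, applied to $V$:
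$$\hat\beta^{\rm or}=\frac{\sum_{k\in V}T_kY_k}{\sum_{k\in V}(T_k^2-1)} .$$
Its error has order $g^{-1}K^{-1/2}$. When $g\to\infty$, it is asymptotically normal with variance $(1+\beta^2)/\sum_{k\in V}g_k^2$. This is the oracle variance of Orihara, 2021 in the present model.

Two-stage least squares after hard or soft selection is a weighted average of the ratios $Y_k/T_k$. The next proposition applies to every such rule, however it is tuned.

**Proposition 1.** *Let $g\ge N$ and $\hat\beta=\sum_kc_kY_k/T_k$, where the $c_k\ge0$ are functions of $(T_j,M_j)_{j\le K}$ and $\sum_kc_k\ge1$. For every $\epsilon>0$,*
$$\sup_{\Theta_0(\tau)}\Pr\left(g|\hat\beta-\beta|>K^{-\min(\tau^2,1)/2-\epsilon}\right)\to1 .$$

The proof is in Appendix B.1. Such rules need $\tau\ge1$ to attain the oracle rate. The Bonferroni rule of Orihara, 2021 needs more. Its cut-off is asymptotic to $\sqrt{2N}$, so for $\tau<\sqrt2$ it retains an invalid IV with $|d_k|=t$ with probability tending to one.

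## 3 Situations where negative weights are allowed

Suppose that the $k$th IV receives the weight $w(M_k)$, and put
$$W(d)={\rm E}[w(d+Z)].$$
The bias is governed by the size of $W$ on $|d|\ge t$. If $w\ge0$, then $W(t)+W(-t)\ge2e^{-t^2/2}W(0)$. Weights of both signs escape this inequality, because the contributions of the surviving invalid IVs can cancel.

### 3.1 The proposed method and asymptotic properties

Choose $\vartheta\in(0,\pi/2)$ and $\kappa\ge1$, and put
$$A=\sin\vartheta,\quad h=\cos\vartheta,\quad \sigma=\frac{\vartheta+Ah}{\pi}=\rho\left(\frac{2A}{\pi}\right),\quad\lambda=\frac{2\kappa\vartheta}{\pi}.$$
For $y\ge h$, define
$$\psi(y)=\frac{y}{\pi^2}\log\left|\frac{\sqrt{y^2-h^2}+A}{\sqrt{y^2-h^2}-A}\right|,\qquad\Psi(y)=\int_h^y\psi .$$
Let $y_j$ solve $\kappa N\Psi(y_j)=j$ for $j=1,2,\dots$. With $B=\sqrt N$ and $r=N^{1/4}$, set
$$F(z)=\prod_{j\ge1}\left(1-\frac{z^2}{y_j^2}\right),\qquad H(\xi)=F(\xi/B)\left\{\frac{\sin(\xi/B)}{\xi/B}\right\}^2,$$
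$$w(x)=\frac1\pi\int_{-B}^B\frac{\sin r\xi}{\xi}H(\xi)e^{\xi^2/2}e^{i\xi x}\,d\xi.\tag{3.1}$$
The function $w$ is real and even. The procedure has two steps.

**Step 1)** Let $\hat k$ minimize $|M_k|$. Put $\tilde\beta=Y_{\hat k}/T_{\hat k}$ and $J_k=1\{|Y_k-\tilde\beta T_k|\le N\}$. This step removes only grossly invalid IVs.

**Step 2)** Compute
$$\hat\beta^{\rm SW}=\frac{\sum_kJ_kw(M_k)T_kY_k}{\sum_kJ_kw(M_k)(T_k^2-1)},\tag{3.2}$$
where "SW" stands for signed weights. The procedure uses neither $p$ nor $g$.

**Theorem 1.**

*(a) Let $\tau\le2/\pi$ and $\epsilon>0$. Take $\kappa=1$, and take $\vartheta$ such that $2A/\pi<\tau$ and $\sigma>\rho(\tau)-\epsilon$. Then, on $\Theta(\tau)$,*
$$g(\hat\beta^{\rm SW}-\beta)=o_p\left(K^{-\rho(\tau)+\epsilon}\right).$$

*(b) Let $\tau>2/\pi$. Take $1<\kappa<\pi\tau/2$, and take $\vartheta$ such that $\lambda>1$. Then $\hat\beta^{\rm SW}-\beta=O_p(g^{-1}K^{-1/2})$ on $\Theta(\tau)$. Moreover, on $\Theta_0(\tau)$,*
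$$\hat\beta^{\rm SW}-\hat\beta^{\rm or}=o_p(g^{-1}K^{-1/2}).$$

The proof is in Appendix B.2. Part (b) extends the oracle property to separations at which the valid IVs cannot be recovered. In that case, Lemma 2 shows that $w$ is uniformly within $O(1/N)$ of an ordinary smooth selection window. This small oscillating correction is enough to remove the bias.

### 3.2 Lower bounds for all estimators

For $\tau\le2/\pi$, define
$$\bar\rho(\tau)=\int_0^\tau\sqrt{1+\tau^2/8-\pi^2x^2/4}\,dx .$$

**Theorem 2.** *For every $\tau>0$ and $\epsilon>0$,*
$$\liminf_{K\to\infty}\ \inf_{\hat\beta}\ \sup_{\Theta(\tau)}\Pr\left(g|\hat\beta-\beta|\ge K^{-\rho(\tau)-\epsilon}\right)\ge\frac12 ,$$
*where the infimum is over all estimators. For $\tau\le2/\pi$, the same bound holds on $\Theta_0(\tau)$ with $\bar\rho(\tau)$ in place of $\rho(\tau)$. Both bounds remain true if it is known that $g_k=g$ and $|a_k|\le2$ for all $k$.*

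The proof is in Appendix B.3. Theorems 1 and 2 show that the minimax error on $\Theta(\tau)$ is $g^{-1}K^{-\rho(\tau)+o(1)}$. Since $p$ is arbitrary, even a large majority of valid IVs does not improve the exponent.

On $\Theta_0(\tau)$, the exponent lies between $\rho(\tau)$ and $\bar\rho(\tau)$. A change of variables gives, for $\tau\le2/\pi$,
$$\bar\rho(\tau)=\left(1+\frac{\tau^2}8\right)\rho\left(\frac{\tau}{\sqrt{1+\tau^2/8}}\right)\le1.051\,\rho(\tau).$$
The function $\bar\rho$ is increasing, and $\bar\rho(0.58)=0.4993\ldots<1/2$. Hence the threshold for the oracle property on $\Theta_0(\tau)$ lies between $0.58$ and $2/\pi=0.6366\ldots$.

## 4 Numerical comparison

The table evaluates the exponents. A larger value means a smaller error, and the oracle value is $0.5$.

| $\tau$ | 0.2 | 0.4 | 0.5 | 0.58 | $2/\pi$ | 1 |
|---|---|---|---|---|---|---|
| Limit of nonnegative weights | 0.020 | 0.080 | 0.125 | 0.168 | 0.203 | 0.5 |
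| Proposed; minimax on $\Theta(\tau)$ | 0.197 | 0.372 | 0.442 | 0.484 | 0.5 | 0.5 |
| Limit of all estimators on $\Theta_0(\tau)$ | 0.197 | 0.376 | 0.451 | 0.499 | 0.5 | 0.5 |

For a weak NCO, the minimax exponent is linear in $\tau$, whereas that of selection is at most quadratic. Also, $\tau^2$ is proportional to the size of the NCO sample. Relative to the limit $\tau=1$ for selection, signed weights reduce the sample needed for the oracle rate by the factor $\pi^2/4\approx2.47$. No estimator can achieve a larger factor on $\Theta(\tau)$, or a factor of $3$ on $\Theta_0(\tau)$.

## 5 Conclusions and Future Works

We determined the minimax exponent for IV estimation with a separated NCO in model (2.1). It is an area under a semicircle, and signed weights attain it. The oracle property therefore holds well below the separation that selection requires.

Three questions remain. First, we have only bracketed the threshold on $\Theta_0(\tau)$. Second, the cancellation relies on known variances and on independence, so linkage disequilibrium and overlapping samples need further work. Third, our results are asymptotic in $\log K$, and we have not established a gain at any particular finite $K$.

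## Appendix A. Lemmas and a proposition

### A.1 An analytic function

One function yields both the upper and the lower bound. On $\Omega=\mathbb C\setminus\{y\in\mathbb R:|y|\ge h\}$, let $s(z)=\sqrt{h^2-z^2}$ with ${\rm Re}\,s>0$, and define
$$S(z)=\frac1\pi\left\{(1-z^2)\arctan\frac As+As\right\}.$$
This function is even and analytic, and $S(0)=\sigma$. It extends continuously to each side of the two cuts.

**Lemma 1.**

*(a) For real $|y|\ge h$, ${\rm Re}\,S(y)=(1-y^2)_+/2$ on both sides of the cuts.*

*(b) For real $|y|\le1$, ${\rm Re}\,S(y)\le\min\{(1-y^2)/2,\ \sigma-\vartheta y^2/\pi\}$. In particular, $\sigma\ge(1-h^2)/2$.*

*(c) On $\Omega$, ${\rm Re}\,S(z)=(2A/\pi)|{\rm Im}\,z|+O(1)$ and $|S'(z)|\le C\{1+\log_+(1/|{\rm Im}\,z|)\}$.*

*(d) On $\Omega$, ${\rm Re}\,S(z)=\sigma+\int_h^\infty\log|1-z^2/y^2|\,\psi(y)\,dy$. Also, $\int_h^\infty y^{-2}\psi(y)\,dy=\vartheta/\pi$.*

*Proof.* Since $1-z^2=s^2+A^2$, differentiation gives
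$$S'(z)=-\frac{2z}\pi\arctan\frac As .\tag{A.1}$$
At $z=y+i0$ with $y>h$, we have $s=-iu$, where $u=\sqrt{y^2-h^2}$. Hence
$$\arctan\frac As=\frac\pi2\,1\{y<1\}+\frac i2\log\left|\frac{u+A}{u-A}\right|.\tag{A.2}$$
This and symmetry give (a).

On $(0,1)$, the real part of $\arctan(A/s)$ lies in $[\vartheta,\pi/2]$. Thus the derivative of ${\rm Re}\,S(y)$ lies in $[-y,-2\vartheta y/\pi]$. Integrating from $0$ and from $1$ gives (b), whose last claim is the case $y=h$.

For (c), note that $S=2As/\pi+O(1)$ and ${\rm Re}\,s=|{\rm Im}\,z|+O(1)$. The right side of (A.1) is bounded, apart from logarithmic singularities at $\pm1$.

Finally, $\arctan(A/s)=O(1/|z|)$ at infinity. Cauchy's formula on $\Omega$ and (A.2) give
$$\arctan\frac A{s(z)}=\pi\int_h^\infty\frac{\psi(y)}{y^2-z^2}\,dy .$$
Setting $z=0$ gives the second part of (d). Substituting in (A.1) and integrating gives the first. ∎

### A.2 The weights

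For a bounded weight function, put
$$\ell=\sup_{|d|\ge t}|W(d)|,\qquad v^2=\sup_{|d|\ge t}{\rm E}[w(d+Z)^2].$$

**Lemma 2.** *Let $2\kappa A/\pi<\tau$. For large $K$, the function (3.1) has the following properties.*

*(a) $\ell\le CN^2K^{-\kappa\sigma}$.*

*(b) $W(d)=\Pr(|d+\sqrt\lambda Z|\le r)+O(1/N)$, uniformly in $d$.*

*(c) If $\kappa=1$, then $\|w\|_\infty\le CN^3K^{1/2-\sigma}$.*

*(d) If $\lambda>1$, then $w(x)=\Pr(|x+\sqrt{\lambda-1}\,Z|\le r)+O(1/N)$ uniformly in $x$, and $v\le Ce^{-cB}$.*

*Proof.* Since $\psi(y)\to2A/\pi^2$, the $y_j$ grow linearly in $j$, and $F$ is entire. We first compare $F$ with $S$ by a classical discretization argument (cf. Koosis, 1992, Chapter X).

Let $L=\kappa N$, and let $\langle\cdot\rangle$ denote the fractional part. For nonreal $z$, put $f(y)=\log|1-z^2/y^2|$. Lemma 1(d) and integration by parts give
$$\log|F(z)|-L\{{\rm Re}\,S(z)-\sigma\}=\int_h^\infty\langle L\Psi(y)\rangle f'(y)\,dy\le\int_h^\infty(f')_+ .$$
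The function $e^{2f}$ is a convex quadratic in $y^{-2}$. Thus $f$ first decreases and then increases to zero, where either phase may be absent. Both factors $|1\pm z/y|$ are at least $|{\rm Im}\,z|/|z|$, and one of them is at least $1$. Therefore
$$|F(z)|\le\frac{|z|}{|{\rm Im}\,z|}\exp\left[L\{{\rm Re}\,S(z)-\sigma\}\right].\tag{A.3}$$

All zeros of $F$ are real, so $|F(y+i\eta)|$ increases with $|\eta|$. Taking $\eta=N^{-2}$ and using the bound on $S'$, we obtain
$$|F(y)|\le CN^2(1+|y|)\exp\left[L\{{\rm Re}\,S(y)-\sigma\}\right],\qquad y\in\mathbb R.\tag{A.4}$$

(a) We have
$$W(d)=\frac1\pi\int_{-B}^B\frac{\sin r\xi}\xi H(\xi)e^{i\xi d}\,d\xi .$$
By (A.3), (A.4) and Lemma 1(c), the entire function $H(\xi)\sin(r\xi)/\xi$ is $O(|\xi|^{-2})$ on the real line. Its exponential type is at most $r+2\kappa AB/\pi+2/B$, which is less than $t$. By the Paley–Wiener theorem, the same integral over the whole line vanishes for $|d|\ge t$. Since ${\rm Re}\,S(y)=0$ for $|y|\ge1$, (A.4) gives
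$$\ell\le\frac1\pi\int_{|\xi|>B}\frac{|H(\xi)|}{|\xi|}\,d\xi\le CN^2K^{-\kappa\sigma}.$$

(b) By (A.4) and Lemma 1(b),
$$|H(\xi)|\le CN^2e^{-\lambda\xi^2/2},\qquad-B\le\xi\le B.\tag{A.5}$$
Integration by parts and Lemma 1(d) give $\sum_jy_j^{-2}=N\lambda/2+O(1)$. As $y_j\ge h$, also $\sum_jy_j^{-4}=O(N)$. Expanding $\log H$, we obtain, for complex $|\xi|\le2r$,
$$H(\xi)=e^{-\lambda\xi^2/2}\left\{1+O\left(\frac{|\xi|^2+|\xi|^4}N\right)\right\}.\tag{A.6}$$
Using (A.6) for $|\xi|\le r$ and (A.5) for $r<|\xi|\le B$ shows that
$$\int_{\mathbb R}\left|H(\xi)1\{|\xi|\le B\}-e^{-\lambda\xi^2/2}\right|\frac{d\xi}{|\xi|}=O(1/N).\tag{A.7}$$
Fourier inversion now gives (b).

(c) For $\kappa=1$, (A.4) and Lemma 1(b) give $|H(\xi)|e^{\xi^2/2}\le CN^2K^{1/2-\sigma}$ on $[-B,B]$. Also $|\sin(r\xi)/\xi|\le r$ and $rB\le N$.

(d) If $\lambda>1$, then (A.7) remains true with the extra factor $e^{\xi^2/2}$ in the integrand. This gives the first claim.

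For the second, let $x\ge t/2$. By (A.5), the part of (3.1) with $|\xi|>r$ is $O(e^{-cB})$. Replace the segment $[-r,r]$ by the other three sides of the rectangle with vertices $\pm r$ and $\pm r+i$. On these sides $|\xi|\ge1$, and (A.6) bounds the integrand by
$$C\exp\left\{-(\lambda-1)({\rm Re}\,\xi)^2/2-(x-r)\,{\rm Im}\,\xi\right\}.$$
Since $r^2=B$ and $x-r\ge cB$, we get $|w(x)|\le Ce^{-cB}$. As $w$ is even and uniformly bounded, $v^2\le Ce^{-cB}+C\Pr(|Z|\ge t/2)$. ∎

### A.3 A perturbation supported outside the gap

Let
$$m(x)=\frac{2(x-\sin x)}{\pi x^3},$$
the probability density with characteristic function $(1-|\xi|)_+^2$. It is entire. It satisfies $m(x)\ge c/(1+x^2)$ on $\mathbb R$ and $|m(z)|\le Ce^{|{\rm Im}\,z|}/(1+|z|^2)$ on $\mathbb C$. We identify a density with its measure, and write $\delta_x$ for a point mass.

In the next lemma, $B$ is any sufficiently large number.

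**Lemma 3.** *Let $t=2AB/\pi$ and $\Pi=p_1\delta_0+p_2m$, with $p_1,p_2\in[0,1]$. There is a real function $R$ that vanishes on $[-t,t]$ and satisfies*
$$\|R\|_\infty\le e^{\sigma B^2+CB},\qquad\left|\{(\Pi+Rm)*\phi\}(x)\right|\le\frac{e^{(\sigma-1/2)B^2+CB}}{1+x^2}.$$

*Proof.* Put $G(z)=e^{-B^2S(z)}/\{1+s(z)\}$. For $|x|\le t$, Lemma 1(c) shows that $e^{iBxz}G(z)=O(1/|z|)$ at infinity. Hence, for real $|\eta|\le hB-1$, Cauchy's formula on $\Omega$ gives
$$e^{i\eta x}=\int_{|y|\ge h}e^{iByx}k(\eta,y)\,dy,\qquad k(\eta,y)=\frac{G(y+i0)-G(y-i0)}{2\pi i\,G(\eta/B)\,(y-\eta/B)}.\tag{A.8}$$
On the cuts, $|y-\eta/B|\ge|y|/B$ and $|1+s|\ge|y|$. Lemma 1(a) and (b) therefore give
$$|k(\eta,y)|\le CBy^{-2}\exp\left\{\sigma B^2-B^2(1-y^2)_+/2\right\}.\tag{A.9}$$

Let $\mu(d\eta)=p_2\delta_0(d\eta)+p_1\,d\eta/\{2\pi m(0)\}$, and define
$$R(x)=\int_{|\eta|\le hB-1}\left\{\int_{|y|\ge h}e^{iByx}k(\eta,y)\,dy-e^{i\eta x}\right\}\mu(d\eta).$$
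This function vanishes on $[-t,t]$ by (A.8). The bound on $\|R\|_\infty$ follows from (A.9).

Next, put $D_\xi(x)=\int m(u)e^{i\xi u}\phi(x-u)\,du$. Shifting the contour gives
$$|D_\xi(x)|=e^{-\xi^2/2}\left|\int m(x+u+i\xi)\phi(u)\,du\right|\le\frac{Ce^{|\xi|-\xi^2/2}}{1+x^2}.$$
By Fourier inversion, $\Pi*\phi=\int D_\eta\,\mu(d\eta)$. Thus
$$(\Pi+Rm)*\phi=\int_{|\eta|>hB-1}D_\eta\,\mu(d\eta)+\int_{|\eta|\le hB-1}\int_{|y|\ge h}D_{By}\,k(\eta,y)\,dy\,\mu(d\eta).$$
The first term is at most $e^{-h^2B^2/2+CB}/(1+x^2)$ in modulus, and $-h^2/2\le\sigma-1/2$ by Lemma 1(b). The second term satisfies the required bound by (A.9), because $y^2+(1-y^2)_+=\max(1,y^2)$. Replacing $R$ by its real part completes the proof. ∎

### A.4 From weights to estimation error

**Proposition 2.** *Use in (3.2) any bounded weight function such that*
$$W(0)\to1,\qquad\inf_dW(d)\ge-o(1),\qquad N^2\left(\ell+\|w\|_\infty K^{-1/2}\right)\to0.$$
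*Then, on $\Theta(\tau)$,*
$$g(\hat\beta^{\rm SW}-\beta)=O_p\left\{\|w\|_\infty K^{-1/2}+N^2(\ell+vK^{-1/2})\right\}.$$
*If also ${\rm E}[\{w(Z)-1\}^2]\to0$ and $N^2(\sqrt K\ell+v)\to0$, then $\hat\beta^{\rm SW}-\hat\beta^{\rm or}=o_p(g^{-1}K^{-1/2})$ on $\Theta_0(\tau)$.*

*Proof.* Put $f_k=T_k(Y_k-\beta T_k)+\beta$ and $q_k=T_k^2-1$. Then
$$\hat\beta^{\rm SW}-\beta=\frac{\sum_kJ_kw(M_k)f_k}{\sum_kJ_kw(M_k)q_k}.$$
Let $\mathcal I=\{k:|d_k|\ge t\}$. Every IV outside $\mathcal I$ is valid.

*The preliminary estimate.* By condition 2, $\min_k|M_k|\le N/K$ with probability tending to one. The probability that some $k\in\mathcal I$ has $|M_k|\le N/K$ is at most $2N\phi(t-1)\to0$. Thus $\hat k$ is valid with probability tending to one.

The index $\hat k$ is independent of the $T_k$ and $Y_k$, and $g/T_k=O_p(1)$ uniformly in $k$. Hence $g(\tilde\beta-\beta)=O_p(1)$. With probability tending to one, all the normal errors in (2.1) are at most $2\sqrt N$ in magnitude. It follows that $\max_k|T_k|=O_p(g\sqrt N)$ and $\max_k|(\tilde\beta-\beta)T_k|=O_p(\sqrt N)$.

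Therefore, with probability tending to one, every valid IV has $J_k=1$, and every IV with $J_k=1$ satisfies
$$|Y_k-\beta T_k|\le2N,\qquad|f_k|\le gN^2,\qquad|q_k|\le g^2N^2 .\tag{A.10}$$

*The IVs in $\mathcal I$.* Condition on all $T_k$ and $Y_k$, and let $c_k\in[-1,1]$ be functions of them. The set of $b$ with $|Y_k-bT_k|\le N$ is an interval $[l_k,u_k]$, with indicator $1\{l_k\le b\}-1\{u_k<b\}$. Thus
$$\sum_{k\in\mathcal I}1\{b\in[l_k,u_k]\}\,c_k\{w(M_k)-W(d_k)\}$$
is a difference of two partial sums of independent centered variables, taken in orders that do not depend on $b$. By Kolmogorov's inequality, its supremum over $b$ is $O_p(\sqrt Kv)$. Taking $b=\tilde\beta$ gives
$$\sum_{k\in\mathcal I}J_kw(M_k)c_k=O_p(K\ell+\sqrt Kv).$$
Apply this to $f_k/(gN^2)$ and $q_k/(g^2N^2)$, truncated at $\pm1$. By (A.10), $\mathcal I$ contributes $O_p\{gN^2(K\ell+\sqrt Kv)\}$ to the numerator and $o_p(g^2K)$ to the denominator.

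*The other IVs.* For valid $k$, we have ${\rm E}f_k=0$, ${\rm E}f_k^2\le Cg^2$, ${\rm E}q_k=g_k^2$ and ${\rm E}q_k^2\le Cg^4$. By independence,
$$\sum_{k\notin\mathcal I}w(M_k)f_k=O_p(g\sqrt K\|w\|_\infty),\qquad\sum_{k\notin\mathcal I}w(M_k)q_k=\sum_{k\notin\mathcal I}W(d_k)g_k^2+o_p(g^2K).$$
The last deterministic sum is at least $\{p-o(1)\}g^2K$. This proves the first claim.

On $\Theta_0(\tau)$, the complement of $\mathcal I$ is $V$, and $d_k=0$ there. The extra assumptions give
$$\sum_{k\in V}\{w(M_k)-1\}f_k=o_p(g\sqrt K),\qquad\sum_{k\in V}\{w(M_k)-1\}q_k=o_p(g^2K).$$
They also make the contribution of $\mathcal I$ to the numerator $o_p(g\sqrt K)$. The second claim follows. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Take $\beta=0$, $g_k=g$ and $p_1\in(p,1)$. Independently for each $k$, let $(a_k,d_k)=(0,0)$ with probability $p_1$. Otherwise let $(a_k,d_k)=(1,\pm t)$, with a random sign. These parameters lie in $\Theta_0(\tau)$ with probability tending to one.

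The likelihood ratio of an invalid IV to a valid IV, based on $M_k$, is $e^{-t^2/2}\cosh(tM_k)\ge K^{-\tau^2/2}$. Hence, given all $T_k$ and $M_k$, the $Y_k$ are independent, with means at least $q=cK^{-\tau^2/2}$ and variances at most $2$.

With probability tending to one, all $T_k$ lie in $[g/2,2g]$. Then $g|\hat\beta|\ge\frac12|\sum_k\bar c_kY_k|$, where $\bar c$ is the probability vector proportional to $(c_k/T_k)_k$. Put $x=2K^{-\min(\tau^2,1)/2-\epsilon}$. We bound the conditional probability that $|\sum_k\bar c_kY_k|\le x$ in two cases.

- If $\|\bar c\|_2\ge xK^{\epsilon/2}$, the sum has an independent normal component with standard deviation $\|\bar c\|_2$. The probability is at most $K^{-\epsilon/2}$.
- Otherwise, $\|\bar c\|_2\ge K^{-1/2}$ forces $\tau<1$ for large $K$. Chebyshev's inequality bounds the probability by $2x^2K^\epsilon/(q-x)^2=O(K^{-\epsilon})$. ∎

### B.2 Proof of Theorem 1

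In both parts, $2\kappa A/\pi<\tau$, so Lemma 2 applies. Lemma 2(b) gives $W(0)\to1$ and $\inf_dW(d)\ge-o(1)$.

In part (a), Lemma 2(a) and (c) and Proposition 2 give $g(\hat\beta^{\rm SW}-\beta)=O_p(N^5K^{-\sigma})$, which suffices.

In part (b), $\kappa\sigma>\lambda/2>1/2$, so $N^2\sqrt K\ell\to0$. Lemma 2(d) gives $\|w\|_\infty=O(1)$, $N^2v\to0$ and ${\rm E}[\{w(Z)-1\}^2]\to0$. Both conclusions follow from Proposition 2. ∎

### B.3 Proof of Theorem 2

Take $g_k=g$, so that the $T_k$ carry no information. If $\tau\ge2/\pi$, the first claim follows by taking all $a_k=d_k=0$ and testing between $\beta=\pm g^{-1}K^{-1/2-\epsilon}$.

We treat the remaining cases together. Fix $p_1\in(p,1)$, and choose $b$ and $p_2$ as follows.

- For $\Theta(\tau)$ with $\tau<2/\pi$, take $b=1$ and $0<p_2<1-p_1$.
- For $\Theta_0(\tau)$ with $\tau\le2/\pi$, take $b=1+\tau^2/8$ and $p_2=0$.

Apply Lemma 3 with $B^2=bN$ and $A=\pi\tau/(2\sqrt b)<1$. Then $b\sigma$ equals $\rho(\tau)$ in the first case and $\bar\rho(\tau)$ in the second. Put
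$$\Delta=K^{-b\sigma-\epsilon},\qquad\nu_\Delta=(\delta_\Delta-\delta_{-\Delta})/2,\qquad J=\lceil N\rceil .$$

*The two priors.* Markov's inequality states that $\|P'\|\le J^2\|P\|$ for polynomials of degree at most $J$, in the supremum norm on $[-1,1]$. Hence $P\mapsto\int P\,d\nu_\Delta$ has norm at most $\Delta J^2$ on these polynomials. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation $\|\nu\|\le\Delta J^2$, whose moments of orders $0,\dots,J$ agree with those of $\nu_\Delta$. Taking its odd part, we may assume that $\nu$ is odd. Then $\nu_0=|\nu|/\|\nu\|$ is a symmetric probability measure.

Let $\Pi'$ be the multiple of $m\,1\{|d|>t\}$ with mass $1-p_1-p_2$. Define
$$Q_\pm=\Pi\otimes\delta_{\pm\Delta}+\Pi'\otimes\nu_0\pm(Rm)\otimes\nu .$$
These measures have mass one. They are nonnegative for large $K$, because $R$ vanishes on $[-t,t]$ and $\|R\|_\infty\|\nu\|\le K^{-\epsilon+o(1)}$.

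Under the two priors, set $\beta=\pm\Delta/g$, and draw the pairs $(d_k,\beta g+a_k)$ independently from $Q_\pm$. Then $|a_k|\le2$, and $|d_k|\le t$ implies $a_k=0$. Condition 2 holds with probability tending to one.

When $p_2=0$, each $d_k$ is zero or exceeds $t$ in magnitude. Condition 3 then holds after an arbitrarily small change in those $a_k$ that vanish although $d_k\ne0$. Such a change alters the law of the data arbitrarily little in total variation, so it does not affect the bound.

*Distance between the mixtures.* Let $f_\pm(x,y)$ be the resulting densities of $(M_k,Y_k)$. A symmetric probability measure on $[-1,1]$, convolved with $\phi$, is at least $e^{-1/2}\phi$. Therefore
$$f_+(x,y)+f_-(x,y)\ge c\,\phi(y)\,\{(\Pi+\Pi')*\phi\}(x)\ge\frac{K^{1-b-o(1)}\phi(y)}{1+x^2}.\tag{B.1}$$
In the first case, the last inequality follows from the component $p_2m$. In the second case, use $p_1\delta_0$ when $|x|\le t/2$. When $|x|>t/2$, use $\Pi'$ on a unit interval within distance $t/2+1$ of $x$. Both give the factor $e^{-t^2/8-O(t)}=K^{1-b-o(1)}$.

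For the difference, write
$$\tfrac12(Q_+-Q_-)=(\Pi+Rm)\otimes\nu_\Delta+(Rm)\otimes(\nu-\nu_\Delta).\tag{B.2}$$
Every compactly supported signed measure $\omega$ satisfies
$$\int\frac{(\omega*\phi)^2}\phi=\iint e^{uu'}\omega(du)\,\omega(du')=\sum_{j\ge0}\frac1{j!}\left(\int u^j\,\omega(du)\right)^2 .$$
This is at most $C\Delta^2$ for $\omega=\nu_\Delta$, and at most $C/J!$ for $\omega=\nu-\nu_\Delta$. Also, $|\{(Rm)*\phi\}(x)|\le C\|R\|_\infty/(1+x^2)$. Combining these bounds with (B.1), (B.2) and Lemma 3 gives
$$\iint\frac{(f_+-f_-)^2}{f_++f_-}\le K^{b-1+o(1)}\left\{\Delta^2K^{(2\sigma-1)b}+\frac{K^{2\sigma b}}{J!}\right\}=K^{-1-2\epsilon+o(1)},$$
since $J!$ exceeds every fixed power of $K$.

The left side bounds the squared Hellinger distance for one IV. Hence the total variation distance between the two $K$-fold product laws tends to zero. The two values of $\beta$ are $2\Delta/g$ apart. Every estimator therefore has error at least $\Delta/g$ with average probability at least $1/2-o(1)$ under the two priors. This proves the theorem. ∎
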